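\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Full-State Prescribed Performance Consensus of Double Integrators over Jointly Connected Topologies: Guarantees from Initial Data and Converse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus of $N$ double integrators with separate performance bounds on relative positions and relative velocities, when the topology is connected only jointly over windows of length at most $\nu$. The existing theorem assumes that the errors lie inside their bounds at every switching instant. We show that this assumption is not sufficient, correct it, and then remove it. For bounds with decay rate at most $1/(16N\nu)$, a memoryless protocol keeps every pair of agents inside both bounds and reaches consensus exponentially, provided that two explicit inequalities hold for the initial data. The graphs may be directed and jointly strongly connected, with no dwell time. Conversely, inequalities of the same form are necessary for every deterministic protocol based on relative measurements, whatever its memory and communication. For initial states in a fixed fraction of the bounds, the rate order $1/(N\nu)$ is optimal. With message passing and bounds of any rate, we determine the largest tolerable window length within a factor of two, and exactly when one agent is an uncontrolled leader. These guarantees and converses concern bounds common to all edges, and the converses take $\nu$ to be at least twice the dwell time.
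\end{abstract}

\section{Introduction}

Consensus is a basic coordination task for multi-agent systems (MASs) \cite{OM}. In applications the transient often matters as much as the limit. Funnel control \cite{IRS} and prescribed performance control (PPC) \cite{BR} address this need by confining an error between bounds chosen in advance.

PPC was brought to single-integrator consensus in \cite{KDK} and to double-integrator consensus in \cite{MKD}. Edge-wise funnel coupling was developed in \cite{LBTS}, and formation control with bounds on relative positions and velocities in \cite{HMD}. For a single plant, Hackl et al.\ \cite{Hackl} imposed separate funnels on an error and its derivative, under a compatibility condition between the two.

Switching adds a specific difficulty. Nothing controls the error of an inactive edge directly, so the edge may return with its error outside the bounds. Hou and Cheng \cite[Theorem 1]{HC} stated that full-state prescribed performance and consensus are achievable over undirected jointly connected graphs with a dwell time. They assume that all active errors are inside the bounds at every switching instant. We call this a \emph{re-entry assumption}. It concerns the unknown future trajectory, so a designer cannot check it. Later works treat switching by reconfiguring auxiliary performance functions between switches, for leader tracking \cite{NHS} and for distributed observers \cite{ZLD}. Without performance bounds, exponential consensus over jointly connected graphs is known for a class of linear agents that contains double integrators \cite{WZF,CLH}. To our knowledge, it has not been determined which position and velocity bounds can be guaranteed from initial data and joint connectivity alone.

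This paper makes three contributions to that question.
\begin{enumerate}
\item The theorem of \cite{HC} fails as stated, even with the parameters of its own example (Remark~\ref{rem:counter}). Theorem~\ref{th:1} obtains its conclusion with a new protocol, still tuned without topology information, under a corrected re-entry assumption. For common exponential bounds, the corrected re-entry set is the largest possible for edges that may remain active.
\item Theorem~\ref{th:2}, the main result, has no re-entry assumption. For common bounds of rate $g\le 1/(16N\nu)$, it replaces that assumption by two inequalities on the initial data. It also covers all pairs of agents, directed graphs and switching without dwell time, and gives exponential convergence. The protocol is memoryless and uses only the relative states of current neighbors.
\item Theorem~\ref{th:3} gives a converse for all deterministic protocols based on relative measurements, and a message-passing protocol for common bounds of any rate. The two match exactly when there is a leader, and within a factor of two in $\nu$ otherwise. As a consequence, if any protocol meets a specification of rate $g\le1/(16N\nu)$ on $2N$ agents, then our memoryless protocol meets it on $N$ agents, with initial spreads reduced by the factor $1-8gN\nu$.
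\end{enumerate}

Several ingredients are borrowed. The reciprocal barrier gains come from funnel control \cite{IRS,Hackl}. One-sided coupling is the mechanism of max-consensus and of unilateral interactions \cite{Cortes,MA,DFG}, and estimates of the spread under perturbations are standard in robust consensus \cite{SJ}. Flooding, the midpoint rule and indistinguishability arguments come from distributed computing \cite{KLO,CFN,FNS}. Our main observation is that one-sided coupling serves two purposes for constrained double integrators. It bounds the integral of each input, which protects the position barriers. It also contracts disagreement in time $N\nu$, however large the barrier gains become. In comparison, the worst-case time of the averaging algorithms in \cite{NOOT} is quadratic in $N$.

\section{Background and Problem Formulation}

\subsection{Notations and Graph Theory}

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $[c]_+=\max\{c,0\}$. The \emph{spread} of $w\in\mathbb R^N$ is the seminorm $D(w)=\max_iw_i-\min_iw_i$. Solutions are understood in the sense of Carath\'eodory, and relations involving derivatives hold almost everywhere. At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals the derivative of any function attaining the maximum.

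The topology is described by measurable functions $a_{ij}(t)\in\{0,1\}$ with $a_{ii}=0$. The arc $(i,j)$ is \emph{active}, and agent $i$ senses agent $j$, when $a_{ij}(t)=1$. Time is divided into \emph{windows} $[t_p,t_{p+1})$ with $t_0=0$ and $t_{p+1}-t_p\le\nu$.

We write $\mathcal S(N,\nu,\tau)$ for the switching signals considered in \cite{HC}. For these signals the graph is undirected, each window consists of half-open subintervals of length at least $\tau>0$ on which the graph is constant, and the union graph of each window is connected.

\subsection{Prescribed Performance Control}

A \emph{performance function} is a Lipschitz, nonincreasing function $\rho$ on $[0,\infty)$ with a positive limit. A constant $g>0$ is a \emph{rate bound} for $\rho$ if $-\dot\rho\le g\rho$. Every performance function has one. The usual choice is
\begin{equation}\label{eq:exp}
\rho_s(t)=(\rho_s^0-\rho_s^\infty)e^{-g_st}+\rho_s^\infty,\quad s\in\{y,z\},
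\end{equation}
with $\rho_s^0\ge\rho_s^\infty>0$, which has rate bound $g_s>0$.

A position bound $\rho_y$ and a velocity bound $\rho_z$ interact, because the second limits how fast an error can follow the first. Define the \emph{effective position bound}
\begin{equation}\label{eq:R}
R(t)=\min_{h\ge0}\Big\{\rho_y(t+h)+\int_0^h\rho_z(t+\theta)\,d\theta\Big\}.
\end{equation}
The minimum exists since the integral tends to infinity with $h$. If $-\dot\rho_y\le\rho_z$, then $R=\rho_y$.

\begin{lemma}\label{lem:R}
Let $G>0$ be nonincreasing, with $-\dot\rho_y\le G\rho_y$ and $-\dot\rho_z\le G\rho_z$. Then $R$ is Lipschitz, $\rho_y(\infty)\le R\le\rho_y$, and
\begin{equation}\label{eq:Rdot}
0\le-\dot R\le\min\{GR,\rho_z\}.
\end{equation}
Moreover, if $|y|<\rho_y$ and $|\dot y|<\rho_z$ on $[t,\infty)$, then $|y(t)|<R(t)$.
\end{lemma}

\begin{IEEEproof}
The bounds on $R$ are immediate from \eqref{eq:R}. Let $t'\ge t$. For each $h$, replacing $t$ by $t'$ multiplies the expression in braces by a factor in $[e^{-G(t)(t'-t)},1]$. The same therefore holds for $R$. Restricting the minimum to $h\ge t'-t$ gives $R(t)\le R(t')+\int_t^{t'}\rho_z$. These facts prove the Lipschitz property and \eqref{eq:Rdot}. Finally, a minimizing $h$ gives $|y(t)|\le|y(t+h)|+\int_t^{t+h}|\dot y|<R(t)$.
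\end{IEEEproof}

\subsection{Problem Formulation}

The agents obey
\begin{equation}\label{eq:mas}
\dot x_i=v_i,\quad\dot v_i=u_i,\quad i\in\mathcal V,
\end{equation}
with scalar states and inputs. Put $y_{ij}=x_j-x_i$ and $z_{ij}=v_j-v_i$. Each pair has performance functions $\rho_{y,ij}=\rho_{y,ji}$ and $\rho_{z,ij}=\rho_{z,ji}$. The bounds are \emph{common} if they do not depend on the pair.

\begin{assumption}\label{as:1}
In each window, the arcs that are active for a total time of at least $\tau$ form a strongly connected digraph on $\mathcal V$.
\end{assumption}

Every signal in $\mathcal S(N,\nu,\tau)$ satisfies Assumption~\ref{as:1}. The assumption requires neither symmetry nor a dwell time.

\textit{Objective}: Find a distributed protocol under which $D(x(t))\to0$, $D(v(t))\to0$, and
\begin{equation}\label{eq:perf}
|y_{ij}(t)|<\rho_{y,ij}(t),\quad|z_{ij}(t)|<\rho_{z,ij}(t)
\end{equation}
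whenever $(i,j)$ is active.

\begin{remark}\label{rem:counter}
It is not enough to assume \eqref{eq:perf} at the switching instants. Take two agents joined by a permanent edge, with the design constants and the functions
\begin{equation}\label{eq:HC}
\rho_y=4.9e^{-1.5t}+0.1,\quad\rho_z=4.9e^{-0.8t}+0.1
\end{equation}
of \cite[Section IV]{HC}. The only switching instant is $t=0$. With $y_{12}(0)=4.6$ and $z_{12}(0)=0$, the hypotheses of \cite[Theorem 1]{HC} hold. However, $h=0.5$ in \eqref{eq:R} gives $R(0)<4.49$. By Lemma~\ref{lem:R}, no input maintains \eqref{eq:perf}. The proof in \cite{HC} infers boundedness of the position barrier term from boundedness of the position error, which does not follow. We use no result of \cite{HC} below.
\end{remark}

\section{Main Results}

We use the protocol
\begin{align}
u_i&=\sum_{j}\kappa_{ij}\,[z_{ij}+\gamma(t)y_{ij}]_+,\label{eq:u}\\
\kappa_{ij}&=k\,a_{ij}(t)\Big(\frac{r_{ij}(t)}{r_{ij}(t)-y_{ij}}+\frac{\rho_{z,ij}(t)}{\rho_{z,ij}(t)-z_{ij}}\Big),\nonumber
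\end{align}
where $k>0$, and $\kappa_{ij}=0$ on inactive arcs. Its domain is defined by
\begin{equation}\label{eq:dom}
|y_{ij}|<r_{ij}(t),\quad|z_{ij}|<\rho_{z,ij}(t)
\end{equation}
for all active arcs. On this domain both fractions exceed $1/2$, so $\kappa_{ij}\ge ka_{ij}$.

\begin{definition}
Let $r_{ij}=r_{ji}$ be locally Lipschitz and bounded below by a positive constant. Let $\gamma\ge0$ be piecewise Lipschitz, with finitely many pieces in each bounded interval. The design is \emph{admissible} if, for all pairs,
\begin{equation}\label{eq:adm}
r_{ij}\le\rho_{y,ij},\qquad-\dot r_{ij}\le\gamma r_{ij}\le\rho_{z,ij}.
\end{equation}
\end{definition}

\begin{remark}
Protocol \eqref{eq:u} uses the same measurements as the protocol of \cite{HC}. With $s_i=v_i+\gamma x_i$, it reads $u_i=\sum_j\kappa_{ij}[s_j-s_i]_+$. Hence every $v_i$ is nondecreasing, and an agent with maximal $s_i$ applies no input. The variables $s_i$ appear only in the analysis.
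\end{remark}

The next two lemmas do not depend on the size of the barrier gains. Put
\begin{align*}
\Delta&=\gamma D(v)+|\dot\gamma|D(x),\\
\eta&=1-(1-e^{-k\tau})^{N-1}\le(N-1)e^{-k\tau},
\end{align*}
and note that $\eta<1$.

\begin{lemma}\label{lem:basic}
Consider a solution of \eqref{eq:mas}, \eqref{eq:u} on an interval $[a,t]$ on which $\gamma\ge0$ is Lipschitz. Then
\begin{align}
\tfrac{d}{dt}D(x)&\le D(s)-\gamma D(x),\label{eq:Dx}\\
\max_iv_i(t)&\le\max_iv_i(a)+\gamma(a)D(x(a))+\int_a^t\Delta,\label{eq:vmax}\\
D(v(t))&\le D(v(a))+\gamma(a)D(x(a))+\int_a^t\Delta.\label{eq:Dv}
\end{align}
If Assumption~\ref{as:1} holds and $[a,t]$ contains $m(N-1)$ whole windows, then
\begin{equation}\label{eq:Ds}
D(s(t))\le\eta^mD(s(a))+\int_a^t\Delta.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Inequality \eqref{eq:Dx} follows from $\dot x_i=s_i-\gamma x_i$.

Let $W=\max_is_i-\gamma\min_ix_i$, so that $W\ge\max_iv_i$. If $j$ maximizes $s_j$ and $l$ minimizes $x_l$, then $W=v_j+\gamma(x_j-x_l)$ and $u_j=0$. Thus $\dot W\le\Delta$ and $W(a)\le\max_iv_i(a)+\gamma(a)D(x(a))$, which gives \eqref{eq:vmax}. Since $\min_iv_i$ is nondecreasing, \eqref{eq:Dv} follows.

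For \eqref{eq:Ds}, it suffices to treat $m=1$ and iterate. We have $\dot s_i=d_i+u_i$, where $d_i=\gamma v_i+\dot\gamma x_i$ and $D(d)\le\Delta$. Define
\[
w_i(t')=s_i(t')-\min_js_j(a)-\int_a^{t'}\min_jd_j.
\]
Then $w_i\ge0$, $\dot w_i\ge u_i\ge0$ and $w_j-w_i=s_j-s_i$. A maximizing agent has zero input, so
\begin{equation}\label{eq:wmax}
\max_iw_i(t)\le D(s(a))+\int_a^t\Delta.
\end{equation}

Suppose that at the start of a window the set $S=\{j:w_j\ge L\}$ is nonempty and differs from $\mathcal V$. By Assumption~\ref{as:1}, some arc $(i,j)$ with $i\notin S$ and $j\in S$ is active for a total time of at least $\tau$ in that window. Since $w_j$ stays at least $L$, we have $\dot w_i\ge ka_{ij}(L-w_i)$. Hence $w_i\ge(1-e^{-k\tau})L$ at the end of the window.

At time $a$, some agent has $w_j=D(s(a))$. By induction, after $p\le N-1$ windows at least $p+1$ agents have $w_i\ge(1-e^{-k\tau})^pD(s(a))$. Thus $\min_iw_i(t)\ge(1-\eta)D(s(a))$. Subtracting this from \eqref{eq:wmax} proves \eqref{eq:Ds}.
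\end{IEEEproof}

\begin{lemma}\label{lem:prop}
Let Assumption~\ref{as:1} hold, and let $H=mN\nu$ for an integer $m\ge1$. Let $b>0$ and $\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:sg}
(2+\delta)\big[(1+\eta^m)e^{bH}-1\big]<\delta.
\end{equation}
Let $\gamma$ and $P$ be positive and locally Lipschitz on $[a,\infty)$, put $q=\gamma P$, and suppose that
\begin{equation}\label{eq:slow}
\gamma\le b,\quad|\dot\gamma|\le b\gamma,\quad-\dot q\le bq,\quad-\dot P\le(1-\delta)q.
\end{equation}
If a solution satisfies
\begin{equation}\label{eq:env}
D(x)\le P,\qquad D(v)\le(1+\delta)q
\end{equation}
on $[a,a+H]$, then it satisfies \eqref{eq:env} from $a$ on for as long as it exists.
\end{lemma}

\begin{IEEEproof}
Suppose that \eqref{eq:env} holds on $[a,t]$ with $t\ge a+H$. On this interval $D(s)\le(2+\delta)q$ and $\Delta\le(2+\delta)bq$. Also $q(t')\le e^{b(t-t')}q(t)$ for $a\le t'\le t$. Every interval of length $N\nu$ contains $N-1$ whole windows. Hence \eqref{eq:Ds} applies on $[t-H,t]$ and gives
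\[
D(s(t))\le(2+\delta)\big[\eta^me^{bH}+e^{bH}-1\big]q(t)<\delta q(t).
\]
By continuity, $D(s)<\delta q$ on a right neighborhood of $t$. There \eqref{eq:Dx} and \eqref{eq:slow} give
\[
\tfrac{d}{dt}\big(D(x)-P\big)\le-\gamma\big(D(x)-P\big).
\]
Thus $D(x)\le P$, and $D(v)\le D(s)+\gamma D(x)\le(1+\delta)q$. So \eqref{eq:env} extends beyond $t$. Since \eqref{eq:env} is a closed condition, the claim follows.
\end{IEEEproof}

We first keep a re-entry assumption, in corrected form.

\begin{assumption}\label{as:2}
Each edge satisfies \eqref{eq:dom} at the instants at which it becomes active, including $t=0$.
\end{assumption}

\begin{theorem}\label{th:1}
Consider \eqref{eq:mas}, \eqref{eq:u} with an admissible design, any $k>0$ and any signal in $\mathcal S(N,\nu,\tau)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:2}, the solution exists on $[0,\infty)$ and satisfies \eqref{eq:perf} on all active edges.
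\item[(ii)] Suppose in addition that $\gamma$ is eventually positive and locally Lipschitz, with $\gamma\to0$, $\dot\gamma/\gamma\to0$ and $\int^\infty\gamma=\infty$. Then $D(x)\to0$, the velocities converge to a common finite limit, and the inputs are bounded.
\item[(iii)] For common bounds \eqref{eq:exp}, let $G(t)=G_0/\sqrt{1+t}$, with $G_0$ so large that $-\dot\rho_s\le G\rho_s$ for $s\in\{y,z\}$. The design
\[
r_{ij}=R,\qquad\gamma=\min\{G,\rho_z/R\}
\]
is admissible, satisfies the conditions in (ii), and does not depend on $N$, $\nu$ or $\tau$. If an edge violates \eqref{eq:dom} for this design and remains active from then on, no input can maintain \eqref{eq:perf}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We bound the integrals of the inputs, then treat the position barriers, the velocity barriers and convergence in turn.

Phase I. Let $[a,a')$ be a bounded interval on which the graph is constant and $\gamma$ is Lipschitz, and let \eqref{eq:dom} hold at $a$. The right-hand side is locally Lipschitz in the state, so there is a unique maximal solution on some $[a,t^*)$ with $t^*\le a'$. The connected components evolve independently, and we consider one of them.

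By \eqref{eq:dom}, its position and velocity spreads are bounded, and hence so is $\Delta$. By \eqref{eq:vmax}, applied to this component, the nondecreasing functions $v_i$ are bounded. Therefore
\begin{equation}\label{eq:L1}
\int_a^{t^*}u_i<\infty,
\end{equation}
and $x$, $v$, $s$ have limits at $t^*$. In Phases II and III, values at $t^*$ denote left limits.

Phase II. For an active arc let $e=r_{ij}-y_{ij}>0$. By \eqref{eq:adm},
\[
\dot e\ge-\gamma r_{ij}-z_{ij}=-\gamma e-(s_j-s_i).
\]
All terms in \eqref{eq:u} are nonnegative, so $u_i\ge kr_{ij}[s_j-s_i]_+/e$. It follows that
\[
\tfrac{d}{dt}\ln e\ge-\gamma-\frac{u_i}{kr_{ij}}.
\]
By \eqref{eq:L1}, $e(t^*)>0$. The same holds for the arc $(j,i)$, so $|y_{ij}(t^*)|<r_{ij}(t^*)$.

Phase III. Call an active arc $(i,j)$ \emph{saturated} if $z_{ij}(t^*)=\rho_{z,ij}(t^*)$. For such an arc,
\begin{equation}\label{eq:sat}
s_j-s_i=\rho_{z,ij}+\gamma y_{ij}>0\quad\text{at }t^*.
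\end{equation}
This is clear if $\gamma(t^*)=0$. Otherwise it follows from $\gamma y_{ij}>-\gamma r_{ij}\ge-\rho_{z,ij}$.

Suppose that saturated arcs exist, and choose one with $s_j(t^*)$ maximal. By \eqref{eq:sat}, no arc $(j,l)$ is saturated. Together with Phase II, this shows that $u_j$ is bounded on $[a,t^*)$. On the other hand, \eqref{eq:u} and \eqref{eq:sat} give $u_i\to+\infty$. Hence
\[
\tfrac{d}{dt}(\rho_{z,ij}-z_{ij})=\dot\rho_{z,ij}-u_j+u_i>0
\]
near $t^*$. This is impossible for a positive function that tends to zero.

No arc is therefore saturated. Since $z_{ji}=-z_{ij}$, \eqref{eq:dom} holds at $t^*$. Thus $t^*=a'$, and the inputs are bounded on $[a,a')$. At $a'$, the edges that stay active satisfy \eqref{eq:dom}, and new edges do so by Assumption~\ref{as:2}. Induction over these intervals proves (i).

Phase IV. In Lemma~\ref{lem:prop} take $\delta=1/2$, then $m$ with $\eta^m\le1/10$, and then $b$ with $e^{bH}<12/11$. This gives \eqref{eq:sg}. Choose $a$ so large that $0<\gamma\le b/2$ and $|\dot\gamma|\le b\gamma/2$ on $[a,\infty)$. The function $P(t)=C\exp(-\frac12\int_a^t\gamma)$ satisfies \eqref{eq:slow}, and \eqref{eq:env} holds on $[a,a+H]$ for large $C$. Hence \eqref{eq:env} holds for all $t\ge a$, and both spreads tend to zero.

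It follows that the gains $\kappa_{ij}$ are bounded, so $u_i$ is at most a constant multiple of $q$ on $[a,\infty)$. Since $q$ is bounded and $\int_a^\infty q=2C$, (ii) follows.

Part (iii) follows from Lemma~\ref{lem:R}. Indeed, \eqref{eq:Rdot} gives \eqref{eq:adm}, and $\gamma=G$ for large $t$ because $\rho_z/R\ge\rho_z^\infty/\rho_y^0$. The last claim is the last statement of that lemma.
\end{IEEEproof}

We now drop Assumption~\ref{as:2}. From here on the bounds are common, and the only information about the state is
\begin{equation}\label{eq:init}
D(x(0))\le X_0,\qquad D(v(0))\le V_0.
\end{equation}

\begin{theorem}\label{th:2}
Let $g$ be a rate bound for $\rho_y$ and $\rho_z$. Put $T=(N-1)\nu$ and $\varepsilon=gN\nu$. Suppose that $\varepsilon\le1/16$ and
\begin{equation}\label{eq:cond}
V_0<\rho_z(T),\qquad X_0+V_0T\le(1-8\varepsilon)R(T).
\end{equation}
In \eqref{eq:u} choose $k\ge\tau^{-1}\ln(2N/\varepsilon^2)$ and
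\begin{align*}
r_{ij}(t)&=r(t)=(1-3\varepsilon)R(\max\{t,T\}),\\
\gamma(t)&=\begin{cases}0,&t<T,\\ \min\{gR(t),\rho_z(t)\}/r(t),&t\ge T.\end{cases}
\end{align*}
Then, for every signal satisfying Assumption~\ref{as:1} and every initial state satisfying \eqref{eq:init}, the solution exists on $[0,\infty)$ and
\[
D(x(t))<\rho_y(t),\quad D(v(t))<\rho_z(t),\quad t\ge0.
\]
Thus \eqref{eq:perf} holds for all pairs, active or not. Both spreads tend to zero exponentially, the velocities converge to a common finite limit, and the inputs are bounded.
\end{theorem}

\begin{IEEEproof}
Set $\delta=3\varepsilon$, $H=N\nu$, $b=g/(1-\delta)$, $\mu=\min\{gR,\rho_z\}$ and $X_1=X_0+V_0T$. By Lemma~\ref{lem:R}, the logarithmic derivatives of $R$ and $\mu$ lie in $[-g,0]$, and $-\dot R\le\mu$. Hence, for $t\ge T$,
\begin{equation}\label{eq:des}
\gamma r=\mu,\quad\gamma\le b,\quad|\dot\gamma|\le g\gamma,\quad-\dot r\le(1-\delta)\mu.
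\end{equation}
Since $1-8\varepsilon\le(1-3\varepsilon)(1-5\varepsilon)$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:X1}
X_1\le(1-5\varepsilon)r(T).
\end{equation}
Consider the maximal solution in the relatively open set where $D(x)<r(t)$ and $D(v)<\rho_z(t)$. The protocol is defined on this set for every graph. The estimates in Phases I--III hold for as long as this solution exists.

Phase I. On $[0,T)$ we have $\gamma=0$, $s=v$ and $\Delta=0$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:ph1}
D(v)\le V_0,\quad D(x)\le X_1\quad\text{on }[0,T].
\end{equation}
This interval contains $N-1$ whole windows, so $D(v(T))\le\eta V_0$. The choice of $k$ gives $\eta\le\varepsilon^2/2$. From \eqref{eq:cond} and $T\ge H/2$ we get $V_0\le R(T)/T\le2gR(T)/\varepsilon$. Together with $V_0<\rho_z(T)$, this yields $V_0\le2\mu(T)/\varepsilon$. Therefore
\begin{equation}\label{eq:vT}
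D(v(T))\le\varepsilon\mu(T).
\end{equation}

Phase II. We claim that
\begin{equation}\label{eq:claim}
D(x)\le(1-\delta)r,\qquad D(v)\le(1-\delta^2)\mu
\end{equation}
on $[T,T+H]$. Both inequalities are strict at $T$. Suppose that they hold on $[T,t]$ with $t\le T+H$. On this interval \eqref{eq:des} gives
\[
\Delta\le(2+\delta)b(1-\delta)\mu\le(2+\delta)g\mu(T).
\]
By \eqref{eq:Dv}, \eqref{eq:X1} and \eqref{eq:vT},
\begin{align*}
D(v(t))&\le\big[\varepsilon+(1-5\varepsilon)+(2+3\varepsilon)\varepsilon\big]\mu(T)\\
&=(1-2\varepsilon+3\varepsilon^2)\mu(T)\\
&<(1-9\varepsilon^2)(1-\varepsilon)\mu(T)\le(1-\delta^2)\mu(t).
\end{align*}
Here we used $\varepsilon<1/12$ and $\mu(t)\ge e^{-\varepsilon}\mu(T)$. Next, $H(1-\delta)\mu(T)\le\varepsilon r(T)$, so
\begin{align*}
D(x(t))&\le X_1+H(1-\delta^2)\mu(T)\\
&\le\big[1-5\varepsilon+(1+3\varepsilon)\varepsilon\big]r(T)\\
&=(1-\delta)(1-\varepsilon)r(T)<(1-\delta)r(t).
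\end{align*}
Both inequalities in \eqref{eq:claim} are thus strict at $t$, and the claim follows by continuity.

Phase III. We apply Lemma~\ref{lem:prop} with $a=T$, $m=1$ and $P=(1-\delta)r$. Then $q=(1-\delta)\mu$, \eqref{eq:env} coincides with \eqref{eq:claim}, and \eqref{eq:slow} follows from \eqref{eq:des} and $-\dot\mu\le g\mu$. To check \eqref{eq:sg}, use $e^c\le1/(1-c)$ for $c<1$ and $\varepsilon\le1/16$:
\[
e^{bH}=e^{\varepsilon/(1-3\varepsilon)}\le1+\frac{\varepsilon}{1-4\varepsilon}\le1+\frac{4\varepsilon}{3}\le\frac{13}{12}.
\]
Since $\eta\le\varepsilon/32$, the left side of \eqref{eq:sg} is at most
\[
\frac{35}{16}\Big(\frac43+\frac{13}{384}\Big)\varepsilon=\frac{6125}{2048}\,\varepsilon<3\varepsilon.
\]
Hence \eqref{eq:claim} holds from $T$ on.

By \eqref{eq:X1}, \eqref{eq:ph1} and \eqref{eq:claim}, the ratios $D(x)/r$ and $D(v)/\rho_z$ stay below a constant smaller than one. The gains and inputs are therefore bounded. The solution can neither approach the boundary of the set nor escape in finite time. So it is global and satisfies the performance bounds.

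Phase IV. Inequality \eqref{eq:sg} is strict. For a small $\lambda>0$ it therefore remains true with $\delta-\lambda$ and $(1+\lambda)b$ in place of $\delta$ and $b$. With these constants, \eqref{eq:slow} holds for
\[
P(t)=Cr(t)\exp\Big(-\lambda\int_T^t\gamma\Big),
\]
and \eqref{eq:env} holds on $[T,T+H]$ for large $C$. Moreover, $\gamma\ge\min\{g,\rho_z(\infty)/\rho_y(0)\}>0$ on $[T,\infty)$. Lemma~\ref{lem:prop} now gives exponential decay of both spreads. As the gains are bounded, the inputs decay exponentially too, and the velocities converge.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:2} also yields a guarantee for arbitrary bounds. Replace edge-dependent bounds by their pointwise minimum, and then replace each $\rho$ by $\min_{h\ge0}e^{gh}\rho(t+h)$ with $g=1/(16N\nu)$. The result is a performance function below $\rho$ with rate bound $g$, to which \eqref{eq:cond} can be applied. In addition, the design of Theorem~\ref{th:2} is admissible by \eqref{eq:des}. So Theorem~\ref{th:1}(i) still applies to it on undirected networks whose windows are longer than expected.
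\end{remark}

We next compare \eqref{eq:cond} with what any protocol can achieve. For a given signal, let $C_i(t)$ consist of $i$ and all agents from which $i$ can be reached along edges that are active at nondecreasing times in $[0,t]$.

\begin{definition}\label{def:rel}
A \emph{relative protocol} assigns locally integrable inputs to each signal and initial state, in such a way that, for a fixed signal, $u_i(t)$ depends on the initial state only through $y_{ij}(0)$ and $z_{ij}(0)$, $j\in C_i(t)$. It \emph{guarantees the bounds} if \eqref{eq:perf} holds on all active edges, for every signal in $\mathcal S(N,\nu,\tau)$ and every initial state satisfying \eqref{eq:init}.
\end{definition}

This class contains every well-posed deterministic protocol whose information about the state comes from relative measurements and messages on active edges. Labels, clocks, unlimited memory and unbounded inputs are allowed. For $t\ge0$, consider the condition
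\begin{equation}\label{eq:F}
\mathrm F(t):\qquad V_0<\rho_z(t),\quad X_0+V_0t<R(t),
\end{equation}
which becomes stronger as $t$ increases.

\begin{theorem}\label{th:3}
Let $\nu\ge2\tau$, let $\rho_y,\rho_z$ be any performance functions, and put
\[
T_1=\lfloor N/2\rfloor\nu-\tau,\qquad T_2=(N-1)\nu-\tau.
\]
\begin{enumerate}
\item[(i)] If some relative protocol guarantees the bounds, then $\mathrm F(T_1)$ holds.
\item[(ii)] If $\mathrm F(T_2)$ holds, then a causal relative protocol with labels and message passing guarantees the bounds for all pairs. It has bounded inputs, has $u_N\equiv0$, and reaches consensus in finite time.
\item[(iii)] If agent $N$ is a leader, that is, $u_N\equiv0$ is required, then some relative protocol guarantees the bounds if and only if $\mathrm F(T_2)$ holds.
\item[(iv)] Let $N\ge4$ be even, and let $\rho_y,\rho_z$ be constants with $(N-2)\nu\rho_z\ge6\rho_y$. Without a leader, some relative protocol guarantees the bounds and reaches consensus if and only if $\mathrm F(T_1)$ holds.
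\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Phase I proves necessity, and Phases II--IV construct the protocols.

Phase I. Let $n=\lfloor N/2\rfloor$, and use windows of length $\nu$ and the path $1-2-\cdots-N$. In the $p$th window, $1\le p\le n-1$, put $m=n-p$. During its first $\tau$ time units, activate only $\{m,m+1\}$ and $\{N-m,N-m+1\}$. During the rest, activate exactly the other edges of the path. Let the graph be empty on $[(n-1)\nu,T_1)$ and complete from $T_1$ on. This signal belongs to $\mathcal S(N,\nu,\tau)$.

In the first part of the $p$th window no active edge leaves $\{1,\dots,m+1\}$, because $N-m>m+1$. In the second part none leaves $\{1,\dots,m\}$. By induction on $p$, and by symmetry,
\[
C_1(t)\subset\{1,\dots,n\},\quad C_N(t)\subset\{N-n+1,\dots,N\}
\]
for $t<T_1$.

Start agents $1,\dots,n$ at $(x,v)=(0,0)$ and all other agents at $\pm(X_0,V_0)$. By Definition~\ref{def:rel}, $u_1$ and $u_N$ on $[0,T_1)$ do not depend on the sign. Hence
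\[
y_{1N}(T_1)=c\pm(X_0+V_0T_1),\quad z_{1N}(T_1)=c'\pm V_0,
\]
with $c,c'$ independent of the sign. The edge $\{1,N\}$ is active from $T_1$ on. By Lemma~\ref{lem:R}, both signs must give $|y_{1N}(T_1)|<R(T_1)$ and $|z_{1N}(T_1)|<\rho_z(T_1)$. This implies $\mathrm F(T_1)$ and proves (i).

If $u_N\equiv0$, repeat the construction with $n=N-1$ and with $T_2$ in place of $T_1$, activating only $\{m,m+1\}$ in the first part of each window. Then $N\notin C_1(t)$ for $t<T_2$, and the same argument gives $\mathrm F(T_2)$.

Phase II. Let neighbors exchange their labels, the first and second integrals of their own inputs, and all records they hold. From these and the current relative state, agent $i$ computes $y_{ij}(0)$ and $z_{ij}(0)$ for a neighbor $j$. It converts the records of $j$ by $y_{il}(0)=y_{ij}(0)+y_{jl}(0)$, and likewise for $z$.

For $1\le p\le N-1$, every agent $i$ holds the records of at least $p+1$ agents, itself included, by time $p\nu-\tau$. To see this, start from $\{i\}$ and go backward through the first $p$ windows. In each window, some edge joins the current set to a new agent, which we add. That edge is already active at a time at least $\tau$ before the window ends. In particular, each agent holds more than $N/2$ records at $T_1$ and all records at $T_2$.

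Phase III. Assume $\mathrm F(T_2)$, and let $g$ be a rate bound for both functions. Choose $\lambda\in(0,1)$ and $h\in(0,\tau)$ with $\lambda e^{gh}<1$ and
\[
V_0\le\lambda\rho_z(T_2),\quad X_0+V_0(T_2+h/2)\le\lambda R(T_2).
\]
Put $\ell_i(t)=x_i(0)+(t+h/2)v_i(0)$ for $t\in\mathbb R$. Define $\xi_i=\ell_i$ for $t\le T_2$, and for $t\ge T_2$ define
\begin{align}
\xi_i(t)&=\ell_N(t)+\vartheta(t)\big(\xi_i(T_2)-\ell_N(T_2)\big),\label{eq:xi}\\
\vartheta(t)&=\Big[1-\frac{1}{R(T_2)}\int_{T_2}^t\rho_z\Big]_+.\nonumber
\end{align}
By \eqref{eq:R}, $R(T_2)\vartheta\le\rho_y$. Also $R(T_2)|\dot\vartheta|\le\rho_z$. Therefore
\begin{equation}\label{eq:plan}
D(\xi)\le\lambda\rho_y,\quad D(\dot\xi)\le\lambda\rho_z\quad\text{on }[0,\infty).
\end{equation}

Apply the bounded input $u_i(t)=(\dot\xi_i(t)-\dot\xi_i(t-h))/h$. It vanishes before $T_2$, and afterwards it depends only on the records. The resulting trajectory is $x_i(t)=h^{-1}\int_{t-h}^t\xi_i$, since this expression equals $x_i(0)+tv_i(0)$ until the input starts. Up to that time the bounds hold by $\mathrm F(T_2)$. Afterwards $t>h$, and \eqref{eq:plan} gives
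\[
D(x(t))\le\lambda\rho_y(t-h)\le\lambda e^{gh}\rho_y(t)<\rho_y(t).
\]
In the same way $D(v(t))<\rho_z(t)$. Finally, $\vartheta$ vanishes after a finite time, and $\xi_N=\ell_N$ gives $u_N\equiv0$. This proves (ii) and, with Phase I, (iii).

Phase IV. In (iv), necessity is (i). Here $R=\rho_y$, and $L=T_2-T_1=(N-2)\nu/2$ satisfies $L\le T_1$ and $3\rho_y/L\le\rho_z$. Assume $\mathrm F(T_1)$, and choose $\lambda<1$ and $h\in(0,\tau)$ with
\[
Y:=X_0+V_0(T_1+h/2)\le\lambda\rho_y.
\]
Then $V_0L\le Y$, $D(\ell(T_1))\le Y$ and $D(\ell(T_2))\le2Y$.

Let $I_i$ be the smallest interval containing $\ell_j(T_2)$ for all $j$ whose record agent $i$ holds at $T_1$, and let $c_i$ be its midpoint. Any two of these intervals intersect, by Phase II, and all lie in one interval of length $2Y$. Hence $D(c)\le Y$ and $|c_i-\ell_i(T_2)|\le Y$.

Let $\xi_i$ equal $\ell_i$ up to $T_1$, move at constant velocity to $c_i$ during $[T_1,T_2]$, and then follow \eqref{eq:xi}. On $(T_1,T_2)$ we have $\dot\xi_i-v_i(0)=(c_i-\ell_i(T_2))/L$, which agent $i$ can compute at $T_1$. On this interval $D(\xi)\le Y$ by convexity, and
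\[
D(\dot\xi)\le V_0+2Y/L\le3Y/L\le\lambda\rho_z.
\]
Thus \eqref{eq:plan} holds. Averaging as in Phase III preserves these constant bounds and completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\nu\ge2\tau$.
\begin{enumerate}
\item[(i)] Suppose that $\mathrm F(0)$ holds, and let $T^*$ be the supremum of the times $t$ at which $\mathrm F(t)$ holds. A relative protocol can guarantee the bounds if $\nu<(T^*+\tau)/(N-1)$, and none can if $\nu\ge(T^*+\tau)/\lfloor N/2\rfloor$. These thresholds differ by a factor of at most two.
\item[(ii)] Let $g$ be a rate bound for both functions, with $\varepsilon=gN\nu\le1/16$. Suppose that some relative protocol guarantees the bounds for $2N$ agents from spreads $(X_0,V_0)$. Then \eqref{eq:u} guarantees them for $N$ agents from spreads $(1-8\varepsilon)(X_0,V_0)$.
\item[(iii)] Consider \eqref{eq:exp} with $\rho_s^\infty\le\rho_s^0/8$, $X_0=\rho_y^0/4$ and $V_0=\rho_z^0/4$. No relative protocol guarantees the bounds if $\max\{g_y,g_z\}\ge13/(N\nu)$. Protocol \eqref{eq:u} guarantees them if $g_y=g_z=1/(16N\nu)$ and $2N\nu\le\rho_y^0/\rho_z^0\le16N\nu$.
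\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Condition $\mathrm F(t)$ holds exactly for $t<T^*$, so (i) restates Theorem~\ref{th:3}(i) and (ii).

In (ii), Theorem~\ref{th:3}(i) gives $\mathrm F(N\nu-\tau)$, and hence $\mathrm F(T)$. The reduced spreads therefore satisfy \eqref{eq:cond}.

In (iii), $\mathrm F(T_1)$ requires $1/4<e^{-g_sT_1}+1/8$ for $s\in\{y,z\}$. Since $T_1\ge N\nu/6$, this gives $g_sN\nu<6\ln8<13$. For the second claim, put $g=1/(16N\nu)$. Then $-\dot\rho_y\le g\rho_y^0e^{-gt}\le\rho_z^0e^{-gt}\le\rho_z$, so $R=\rho_y$. Moreover, $V_0<e^{-1/16}\rho_z^0\le\rho_z(T)$ and
\[
X_0+V_0T\le\tfrac38\rho_y^0\le\tfrac12e^{-1/16}\rho_y^0\le\tfrac12R(T).
\]
Thus Theorem~\ref{th:2} applies.
\end{IEEEproof}

\begin{remark}
The one-sided structure has a cost. The agents must share the orientation of the axis, and the final velocity is in general not the initial average. Unlike Theorem~\ref{th:1}(iii), the tuning in Theorem~\ref{th:2} uses $N$, $\nu$ and $\tau$. Disturbances and measurement noise are not treated here.
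\end{remark}

\section{Numerical Example}

We evaluate the conditions on the data of \cite[Section IV]{HC}. The numbers below come from the formulas above, without simulation. There $N=5$, $\tau=0.1$ and $\nu=0.3$, and the initial spreads are $X_0=3$ and $V_0=4.5$. Hence $T_1=0.5$ and $T=1.2$.

The functions \eqref{eq:HC} give $\rho_z(T_1)<3.39<V_0$. By Theorem~\ref{th:3}(i), no relative protocol guarantees these bounds for all signals and initial states with these parameters, although a particular run may respect them. Any guarantee needs $\rho_z(0.5)>4.5$ and $\rho_y(0.5)>5.25$.

Now take
\[
\rho_y=17.9e^{-0.04t}+0.1,\quad\rho_z=4.9e^{-0.04t}+0.1.
\]
Then $R=\rho_y$ and $\varepsilon=0.06$. Condition \eqref{eq:cond} holds, since $\rho_z(T)>4.77$ and
\[
X_0+V_0T=8.4<8.92<0.52\,R(T).
\]
Theorem~\ref{th:2} applies with $k=80$, $r(t)=0.82\rho_y(\max\{t,1.2\})$ and $\gamma=2/41$ for $t\ge1.2$. All ten pairs of agents then respect both bounds under every signal satisfying Assumption~\ref{as:1}.

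\section{Conclusion}

A one-sided memoryless protocol achieves full-state prescribed performance consensus over jointly connected topologies under a corrected re-entry assumption. For common bounds of rate at most $1/(16N\nu)$, two inequalities on the initial data replace that assumption, also on directed graphs without dwell time. Inequalities of the same form are necessary for all relative protocols, and they characterize solvability exactly when there is a leader. Closing the factor of two in the general leaderless case, and handling disturbances, remain open.

\end{document}
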